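# When Giving Links Away Pays in Social Network Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a preferential attachment network with two groups, a group that wants to maximize its total degree should link only to its own members, whatever the other group does. But is this still good advice when there are more groups? Can a group gain power by giving its links away, and if so, how much?

We answer this exactly for the long-run degree share in the biased preferential attachment model with $k$ groups and fixed mixing strategies. For $k\le 3$, perfect homophily is strictly dominant. For $k\ge4$ it is not. Over all group sizes and strategies, the supremum of the factor by which a group can outperform perfect homophily is $(3-\sqrt2-\sqrt3+\sqrt6)/2\approx1.152$ for $k=4$, and $1+1/\sqrt2\approx1.707$ for every $k\ge5$.

We then let one group change its strategy over time while the others keep theirs fixed. The bound $1+1/\sqrt2$ still holds on average over logarithmic time. At a prescribed deadline, however, gains arbitrarily close to $(k-3)/2$ occur in suitable societies with $k\ge6$ groups.

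## 1 Introduction

*Homophily* is the tendency of people to form ties with others like themselves. Avin, Daltrophe, Lotker and Peleg [2] proposed a strategic explanation for it. In their game two groups share a network that grows by preferential attachment, and each decides how readily its newcomers accept neighbors of either color. When the payoff of a group is its *power*, the sum of its members' degrees, perfect homophily is a dominant strategy.

The reason seems to have nothing to do with the number of groups. An internal link gives the group two units of degree instead of one, and each unit attracts further links. An external link hands the second unit to a competitor. It is therefore natural to ask whether giving links away can *ever* pay.

To measure this, we fix the sizes of all groups and the strategies of all groups but one. The *gain* of a strategy for the remaining group is its long-run power under that strategy, divided by its long-run power under perfect homophily. Let $\Gamma_k$ be the supremum of the gain over all societies with $k$ groups and all fixed strategies. Our main result determines it for every $k$.

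| Number of groups $k$ | $2$ or $3$ | $4$ | $5$ or more |
|---|---|---|---|
| $\Gamma_k$ | $1$ | $\frac12(3-\sqrt2-\sqrt3+\sqrt6)$ | $1+\frac1{\sqrt2}$ |

The profitable strategy is to support the rival of one's rival. A group competes with a rival for the links of one audience, and the rival competes with a third group for the links of another. Strengthening the third group costs the rival degree, and so makes it less attractive to the first audience as well. The links won back in this way can outnumber those given away.

Two further results show what the effect depends on. It needs some other group to distinguish *among* outsiders: if each of the others only distinguishes members from non-members, homophily is dominant for every $k$. It does not need the donor to be large. For $k\ge5$ we find the exact supremum of the gain when every other group is at least $\theta$ times the donor's size, and it exceeds $1$ for every $\theta>0$.

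Finally, we let one group vary its strategy over time. No rule, however it uses the history, beats $1+1/\sqrt2$ on average over logarithmic time. Yet for $k\ge6$ there are societies in which a group that supports several others in the right order has a gain close to $(k-3)/2$ at a given deadline. This last result is only a lower bound.

## 2 Related work

The biased preferential attachment model [3] adds colors and rejection sampling to the model of Barabási and Albert [5]. The game, and the case $k=2$ of our main theorem, are due to [2], where the study of more groups is proposed. Jordan [9] proved that the degree shares converge for any finite number of types, and described the limit by a convex program. We use his theorem as our starting point. Antunes et al. [1] determine the local limit of the same model. In these two works the mixing matrix is given rather than chosen by players. Changes of parameters during the growth of a two-group network are studied in [12]. In a different two-group model, homophily can lower the degree of a small minority [13].

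Jordan's program is an instance of the *Nash product rule* for dividing a budget among public projects [6], and our gain is an *incentive ratio* in the sense of [7]. The closest quantitative result is that of Aziz, Lederer and Vollen [4], who prove that this rule has incentive ratio exactly $2$, also for coalitions. Representing groups by sets of identical voters, their result gives $\Gamma_k\le2$. It does not decide whether $\Gamma_k>1$. Here the manipulator values a single project, half of the budget is tied to the newcomers' own colors, and voters and projects are the same $k$ groups. Our identity (4) combines two first-order conditions of the kind used in [4].

That a donor may profit from a gift is known in exchange economies as the *transfer paradox*; see [8, 11]. Our treatment of four groups was suggested by the efficiency bound of Kedem and Caplan [10] for linear energy converters, although we use no result from that work.

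## 3 Network and Game Model

### 3.1 Biased Preferential Attachment with Many Groups

**Definition 1.** There are $k\ge2$ colors with *arrival rates* $r_1,\dots,r_k>0$, whose sum is denoted $|r|$. The *mixing matrix* $\pi$ is a stochastic $k\times k$ matrix with rows $\pi_l$. The initial graph has $m_0$ edges and contains a non-isolated vertex of every color. In each step one vertex arrives, and its color is $l$ with probability $r_l/|r|$. It samples an existing vertex with probability proportional to degree. If that vertex has color $j$, the link is accepted with probability $\pi_{lj}$. Sampling continues until one link is accepted.

Only the ratios within a row matter, so we often specify a row by nonnegative weights. Let $d_t(j)$ be the total degree of color $j$ at time $t$, and put $m_t=m_0+t$ and $X_t=|r|\,d_t/m_t$. A newcomer of color $l$ links to color $j$ with probability $P_{lj}(X_t)$, where
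$$P_{lj}(x)=\frac{\pi_{lj}x_j}{\pi_l\cdot x}.$$

**Theorem 1 (Jordan [9, Proposition 4], rescaled).** *Almost surely, $X_t$ converges to the unique positive solution of*
$$x_j=r_j+\sum_{l=1}^k r_lP_{lj}(x),\qquad j=1,\dots,k.\tag{1}$$

The solution is unique because (1) describes the critical points of the strictly concave function $\sum_j\big(r_j\ln x_j+r_j\ln(\pi_j\cdot x)-x_j\big)$. Summing (1) gives $\sum_jx_j=2|r|$ for every $\pi$.

### 3.2 The Game and the Gain

Group $l$ chooses the row $\pi_l$, and its payoff is $x_l$. Up to scale, this is the long-run form of the degree utility of [2]. We take the viewpoint of group 1. A *society* consists of the rates and the rows $\pi_2,\dots,\pi_k$. Write $e_j$ for the strategy that accepts only color $j$, so that $\mathtt H=e_1$ is perfect homophily.

**Definition 2.** In a given society, let $x$ be the limit when group 1 plays $\mathtt H$, and let $x'$ be the limit when it plays $\pi_1$. The *gain* of $\pi_1$ is $Z=x'_1/x_1$. The supremum of $Z$ over all $k$-group societies and all $\pi_1$ is denoted $\Gamma_k$.

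By bounded convergence, $Z$ is also the limiting ratio of the expected total degrees.

**Example.** Take $r=(32,1,4,672,1024)$. Groups 2 and 3 are perfectly homophilic. Group 4 has weights $31$ and $10$ on colors 1 and 3. Group 5 has weights $124$ and $91$ on colors 2 and 3. Substitution in (1) shows that the strategies $\mathtt H$ and $e_2$ give, respectively,
$$x=(400,130,1240,672,1024),\qquad x'=(480,546,744,672,1024).$$
By giving all of its links to group 2, group 1 raises its power by $20\%$.

From now on we scale the rates so that $r_1=1$.

## 4 Degree Maximization with Fixed Strategies

**Balance equations.** Fix a society, and let $x$ be its limit under $\mathtt H$. For any positive vector $x'$ and any probability vector $f$, define the *drift*
$$b_j(x',f)=r_j+f_j+\sum_{l\ge2}r_lP_{lj}(x')-x'_j .$$
Here $f$ describes where group 1 sends its links. The limit $x'$ under $\pi_1$ has zero drift for $f_j=P_{1j}(x')$, and $f_1<1$ unless $\pi_1=\mathtt H$. For all $j$ and all $l\ge2$, put
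$$z_j=\frac{x'_j}{x_j},\quad u_j=1-\frac1{z_j},\quad p_{lj}=P_{lj}(x),\quad w_l=\sum_jp_{lj}z_j,\quad s_l=r_l\Big(1-\frac1{w_l}\Big),$$
and let $Z=z_1$. We use the functions
$$\psi(z)=\frac{(z-1)^2}{z},\qquad g(z)=\psi(z)+z-1=2z-3+\frac1z .$$
The function $g$ is convex on $(0,\infty)$ and increasing on $[1,\infty)$, with $g(1)=0$. For $Z\ge1$ we have $g(Z)\ge Z-1\ge u_1$, strictly if $Z>1$.

**Lemma 1.** *The drift vanishes if and only if, for every $j$,*
$$\sum_{l\ge2}s_lp_{lj}=\frac{f_j}{z_j}-r_ju_j-\mathbf 1_{j=1}.\tag{2}$$
*Whether or not it vanishes,*
$$\sum_js_lp_{lj}(z_j-1)=r_l\psi(w_l)\qquad(l\ge2),\tag{3}$$
$$\sum_ju_jb_j=\sum_jf_ju_j-g(Z)-\sum_{l\ge2}r_l\big(\psi(z_l)+\psi(w_l)\big).\tag{4}$$

*Proof.* We have $P_{lj}(x')=p_{lj}z_j/w_l$ and $x_j=r_j+\mathbf 1_{j=1}+\sum_{l\ge2}r_lp_{lj}$. Hence
$$\frac{b_j}{z_j}=\frac{f_j}{z_j}-r_ju_j-\mathbf 1_{j=1}-\sum_{l\ge2}s_lp_{lj},$$
which gives (2). The left side of (3) equals $s_l(w_l-1)=r_l\psi(w_l)$. Multiplying the last display by $z_j-1$ and summing over $j$ gives (4). ∎

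In Lemmas 2–5, $x'$ is the limit under a fixed strategy, so the left side of (4) is zero. For $\theta>0$ let $\eta(\theta)=(\sqrt{1+\theta}-\sqrt\theta)^2$.

**Lemma 2.** *Every gain satisfies $g(Z)<1$. If $Z>1$ and $r_j\ge\theta$ for all $j\ge2$, then $g(Z)\le\eta(\theta)$.*

*Proof.* The first claim follows from (4), since every $u_j<1$. For the second, note that
$$1-\frac1z-\theta\psi(z)=1+2\theta-\theta z-\frac{1+\theta}z\le\eta(\theta),\tag{5}$$
with equality at $z=\sqrt{1+1/\theta}$. As $r_j\ge f_j\theta$ for $j\ge2$, identity (4) yields $g(Z)\le f_1u_1+(1-f_1)\eta(\theta)$. The claim follows because $u_1<g(Z)$. ∎

**When homophily is dominant.**

**Lemma 3.** *If $k\le3$, every strategy $\pi_1\ne\mathtt H$ has $Z<1$.*

*Proof.* Suppose that $f_1<1$ and $Z\ge1$. Equation (2) for $j=1$ gives
$$\sum_{l\ge2}s_lp_{l1}=\frac{1+f_1}Z-2\le f_1-1<0.\tag{6}$$
If all $z_j\le Z$, then $\sum_jf_ju_j\le u_1\le g(Z)$. Then (4) forces $w_l=1$, and so $s_l=0$, for all $l\ge2$, contradicting (6). Thus some $z_j$ exceeds $Z$. Since $x$ and $x'$ have the same sum, another $z_j$ is below $1$. This is impossible for $k=2$. For $k=3$ we may assume $z_2<1\le Z<z_3$.

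Equation (2) for $j=2$ gives
$$\sum_{l\ge2}s_lp_{l2}\ge r_2(1/z_2-1)>0.\tag{7}$$
By (6) and (7), we can write $\{2,3\}=\{a,c\}$ with $s_a<0<s_c$. Both $w_a$ and $w_c$ lie in $[z_2,z_3]$. So (7) implies $r_2(1/z_2-1)\le s_c\le r_cu_3$, and therefore
$$|s_a|\le r_a(1/z_2-1)\le\frac{r_ar_c}{r_2}\,u_3=r_3u_3 .$$
On the other hand, adding (6) to equation (2) for $j=3$ gives
$$-|s_a|\le\sum_{l\ge2}s_l(p_{l1}+p_{l3})\le f_1-1+\frac{f_3}{z_3}-r_3u_3<-r_3u_3,$$
where the last step uses $f_3\le1-f_1$, $f_1<1$ and $z_3>1$. The two bounds contradict each other. ∎

**Lemma 4.** *Suppose that for each $l\ge2$ the entries $\pi_{lj}$ with $j\ne l$ are all equal. Then, for any $k$, every strategy $\pi_1\ne\mathtt H$ has $Z<1$.*

*Proof.* Let $\beta_l$ be the common value. On vectors with sum $2|r|$, we have $\pi_l\cdot x=L_l(x_l)$, where $L_l(y)=\pi_{ll}y+\beta_l(2|r|-y)$. Put $C(x)=1-\sum_{l\ge2}r_l\beta_l/L_l(x_l)$. Dividing equation (1) for $x'$ by $x'_j$ gives
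$$C(x')=\frac{1+f_1}{x'_1}=\frac{r_j+f_j}{x'_j}+r_j(\ln L_j)'(x'_j)\qquad(j\ge2).$$
The same holds for $x$, with $f=e_1$. If $f_1<1$ and $Z\ge1$, then $C(x')<C(x)$. The rightmost expression is strictly decreasing in $x'_j$ and increasing in $f_j$. Hence $x'_j>x_j$ for all $j\ge2$, although $x$ and $x'$ have the same sum. ∎

**Four groups.** The example uses four roles besides the donor: a recipient, a rival and two audiences. With only three other groups, one of them must take two roles. The next proof shows that this limits the gain.

**Lemma 5.** *If $k=4$ and $Z>1$, then $g(Z)\le\kappa$, where $\kappa=3-2\sqrt2$.*

*Proof.* Write $g=g(Z)$, and suppose that $g>\kappa$.

*A flow network.* Take nodes $T_1,\dots,T_4$ and $S_2,S_3,S_4$, which represent the groups as targets and as senders. Let $F_{lj}=s_lp_{lj}(z_j-1)$. Draw an arc $T_j\to S_l$ if $F_{lj}>0$, and an arc $S_l\to T_j$ if $F_{lj}<0$. In both cases the arc carries flow $|F_{lj}|$. Give $T_j$ the sign of $z_j-1$ and $S_l$ the sign of $s_l$. Along any directed path, the nodes then follow the cyclic pattern
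$$T^+\to S^+\to T^-\to S^-\to T^+.\tag{8}$$
Since $p_{lj}$ and $p_{lj}z_j/w_l$ are probabilities,
$$F_{lj}^2=r_l^2\,\psi(w_l)\psi(z_j)\cdot p_{lj}\cdot\frac{p_{lj}z_j}{w_l}\le r_l^2\,\psi(w_l)\psi(z_j).\tag{9}$$
Put $D(T_1)=g$, and for $l\ge2$ put $D(T_l)=r_l\psi(z_l)$ and $D(S_l)=r_l\psi(w_l)$. Equation (2) multiplied by $z_j-1$, and equation (3), read
$$D(T_j)=f_ju_j-\sum_lF_{lj},\qquad D(S_l)=\sum_jF_{lj}.$$
So for any node weights $\varphi$,
$$\sum_v\varphi(v)D(v)=\sum_j\varphi(T_j)f_ju_j+\sum_{\text{arcs }v\to v'}\big(\varphi(v')-\varphi(v)\big)\,\mathrm{flow}(v\to v').\tag{10}$$

*Choice of weights.* Call an arc between $S_l$ and $T_j$ *plain* if $j\notin\{1,l\}$. Call a group $a\ge2$ a *source* if $u_a>g$, and put $\lambda_a=g/u_a\in(\kappa,1)$. A source $a$ *reaches* $v$ if there is a directed path of plain arcs, possibly empty, from $T_a$ to $v$. Let $\varphi(v)$ be the least $\lambda_a$ over the sources that reach $v$, or $1$ if there are none.

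Then $\varphi(T_1)=1$, and $\varphi(T_j)u_j\le g$ for every $j$. So the first sum on the right of (10) is at most $g$. Call an arc *rising* if $\varphi$ strictly increases along it. Plain arcs and arcs leaving $T_1$ are not rising. A rising arc therefore either joins $S_l$ and $T_l$, or is $S_l\to T_1$, for some $l\ge2$. Let $Q_l$ be the total contribution to (10) of the rising arcs of these two forms, and put
$$W_l=\varphi(T_l)D(T_l)+\varphi(S_l)D(S_l).$$
Then (10) gives $\sum_lW_l\le\sum_lQ_l$. Since $Z>1$, some $z_l$ is below $1$, so $\sum_lW_l>0$. To reach a contradiction, it suffices to show that $Q_l<W_l$ whenever $Q_l>0$.

*Case 1: there is no rising arc $S_l\to T_1$.* Then $Q_l$ comes from a single arc $v\to v'$ with $\{v,v'\}=\{S_l,T_l\}$. The ratio $q=\varphi(v)/\varphi(v')$ exceeds $\kappa$. As $1-\kappa=2\sqrt\kappa$, we get $1-q<2\sqrt q$. By (9),
$$Q_l<2\sqrt{\varphi(v)\varphi(v')}\,\sqrt{D(v)D(v')}\le W_l .$$

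*Case 2: $S_l\to T_1$ is a rising arc.* Then $S_l$ is negative, and some source reaches it. Let $a$ be any such source, and take a simple path of plain arcs from $T_a$ to $S_l$. By (8), its number of nodes is a multiple of four. Only six nodes are available, so the path has the form
$$T_a\to S_b\to T_c\to S_l .$$
Plainness gives $a\ne b$, $b\ne c$ and $c\ne l$. The signs give $a\ne c$ and $b\ne l$. Thus $\{a,b,c\}=\{2,3,4\}$, and $l=a$.

So $l$ is the only source that reaches $S_l$. Any source that reaches $T_l$ also reaches $S_l$, and hence $\varphi(T_l)=\varphi(S_l)=\lambda_l$. In particular, no arc between these two nodes is rising. Now
$$\sqrt{\psi(Z)}\le Z-1\le g=\lambda_lu_l\le\lambda_l\sqrt{\psi(z_l)},$$
so (9) yields $Q_l=(1-\lambda_l)|F_{l1}|<\lambda_l\sqrt{D(S_l)D(T_l)}\le W_l$. ∎

**Societies that reward giving.** We now read Lemma 1 backwards. Suppose that positive vectors $r$ and $z$, with $r_1=1$, and probability vectors $p_2,\dots,p_k$ satisfy (2) with $f=e_2$. Define
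$$x_j=r_j+\mathbf 1_{j=1}+\sum_{l\ge2}r_lp_{lj},$$
and give group $l\ge2$ the weights $p_{lj}/x_j$. Then $P_{lj}(x)=p_{lj}$, so $x$ is the limit under $\mathtt H$. By Lemma 1, $(z_jx_j)_j$ is the limit under $e_2$. The gain is therefore $z_1$.

Moreover, given $z$, we may specify group $l$ by the vector $q=s_lp_l$ alone, provided that
$$\text{the nonzero entries of }q\text{ have one sign, and}\quad\sum_jq_j(z_j-1)>0.\tag{11}$$
Indeed, put $s_l=\sum_jq_j$ and $p_l=q/s_l$. Then (11) says that $s_l(w_l-1)>0$, so the rate $r_l=s_l/(1-1/w_l)$ is positive.

**Lemma 6.** *If $Z>1$ and $g(Z)<\kappa$, then the gain $Z$ occurs in a society with four groups.*

*Proof.* Let $\sigma=\sqrt2-1$, so that $\sigma(1-\sigma)/(1+\sigma)=\kappa$. Choose $c$ with $c(1+\sigma)<1$ and $c\sigma(1-\sigma)>g(Z)$. For small $\varepsilon>0$, take
$$z=(Z,\ 1/\varepsilon,\ 1-\sigma\varepsilon,\ 1).$$
Let $p_2=e_4$, so that $s_2=0$. Let $r_3=c/\varepsilon^2$, and let $p_3$ be the distribution on $\{2,3\}$ with $w_3=1+\varepsilon$. As $\varepsilon\to0$, we have $p_{32}\sim(1+\sigma)\varepsilon^2$ and $s_3\sim c/\varepsilon$. Define $r_2$ and $\rho$ by
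$$r_2u_2=\varepsilon-s_3p_{32}\sim\big(1-c(1+\sigma)\big)\varepsilon,\qquad \rho=s_3p_{33}+r_3u_3\sim\frac{c(1-\sigma)}\varepsilon .$$
Both are positive for small $\varepsilon$. Finally, let $s_4p_4=-(2-1/Z,\ 0,\ \rho,\ 0)$. Condition (11) reads $\rho\sigma\varepsilon>g(Z)$, which holds for small $\varepsilon$. All four equations (2) hold by construction. ∎

**Lemma 7.** *Let $k\ge5$ and $\theta>0$. If $Z>1$ and $g(Z)<\eta(\theta)$, then the gain $Z$ occurs in a $k$-group society with $r_j\ge\theta$ for all $j\ge2$.*

*Proof.* It suffices to treat $k=5$, since we may add perfectly homophilic groups to which nobody else links. Choose $\alpha,\beta$ with $g(Z)<\alpha<\beta<\eta(\theta)$, and take
$$z=\big(Z,\ \sqrt{1+1/\theta},\ 1-\varepsilon,\ 1,\ 1\big),\qquad r_2=\theta,\qquad r_3=\frac{\beta-\alpha}{\psi(z_3)} .$$
Let $p_2=p_3=e_4$, so that $s_2=s_3=0$, and let
$$s_4p_4=-\Big(2-\frac1Z,\ 0,\ \frac\alpha\varepsilon,\ 0,\ 0\Big),\qquad s_5p_5=\Big(0,\ \frac{\eta(\theta)}{z_2-1},\ \frac\beta\varepsilon,\ 0,\ 0\Big).$$
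The sums in (11) are $\alpha-g(Z)$ and $\eta(\theta)-\beta$, and both are positive. Equation (2) holds for $j=2$ by the equality case of (5), for $j=3$ by the choice of $r_3$, and directly for $j=1,4,5$.

For $\varepsilon\le1/2$ we have $w_4\ge1/2$, so $r_4\ge|s_4|$. Also $r_5\ge s_5$. Hence $r_3,r_4,r_5\to\infty$ as $\varepsilon\to0$, and they eventually exceed $\theta$. ∎

Let $g^{-1}$ be the inverse of $g$ on $[1,\infty)$, that is, $g^{-1}(c)=\big(3+c+\sqrt{(3+c)^2-8}\big)/4$. Since $\eta(\theta)\to1$ as $\theta\to0$, Lemmas 2–7 give our main result.

**Theorem 2.** *Consider the long-run degree game with $k$ groups and fixed strategies.*

1. *For $k\le3$, perfect homophily is strictly dominant, and $\Gamma_k=1$.*
2. *$\Gamma_4=g^{-1}(3-2\sqrt2)=\frac12(3-\sqrt2-\sqrt3+\sqrt6)$.*
3. *For $k\ge5$, $\Gamma_k=g^{-1}(1)=1+1/\sqrt2$. For each $\theta>0$, the supremum of the gain over societies with $r_j\ge\theta r_1$ for all $j\ge2$ is $g^{-1}(\eta(\theta))>1$.*
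4. *For every $k$, if each of the other groups treats all outsiders alike, then perfect homophily is the unique best response.*

## 5 Degree Maximization with Changing Strategies

Groups $2,\dots,k$ still use fixed strategies. Group 1 now follows an arbitrary *rule*. At time $t$ it chooses, as a function of the history, the distribution $f^{(t)}$ of the color to which the next vertex will link if that vertex has color 1. Its *gain at time $t$* is $Z_t=X_t(1)/x_1$, where $x$ is again the limit under $\mathtt H$.

**Theorem 3.**

1. *For every society and every rule, almost surely,*
$$\limsup_{T\to\infty}\frac1{\ln T}\sum_{t=1}^T\frac{Z_t}t\le1+\frac1{\sqrt2}.$$
2. *Let $k\ge6$ and $1<\zeta<(k-3)/2$. There is a $k$-group society and, for each deadline $T$, a deterministic schedule of strategies for group 1, such that $\mathbb P[Z_T>\zeta]\to1$ as $T\to\infty$.*

*Proof.* Each step adds two units of degree. Taking conditional expectations of the increments gives
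$$X_{t+1}-X_t=\frac{b(X_t,f^{(t)})+\xi_{t+1}}{m_{t+1}},\tag{12}$$
where the $\xi_t$ are uniformly bounded martingale differences.

*Part 1.* Let $V(X)=\sum_j\big(X(j)-x_j\ln X(j)\big)$. This function is bounded below, and its gradient at $x'$ is the vector $u$ of Section 4. By (4),
$$\nabla V(X_t)\cdot b(X_t,f^{(t)})\le1-g(Z_t).$$
Every newcomer adds a unit of degree to its own color. So almost surely $X_t(j)\ge r_j/2$ for all $j$ and all large $t$, and the first two derivatives of $V$ are bounded on this region. Taylor's formula gives
$$V(X_{t+1})-V(X_t)\le\frac{1-g(Z_t)}{m_{t+1}}+\frac{\nabla V(X_t)\cdot\xi_{t+1}}{m_{t+1}}+O(t^{-2}).$$
The middle terms are martingale differences whose conditional variances are almost surely summable, so their sum converges. Hence $\sum_{t\le T}(g(Z_t)-1)/m_{t+1}$ is almost surely bounded above in $T$.

Let $\Gamma=1+1/\sqrt2$. By convexity, $g(Z_t)-1\ge g'(\Gamma)(Z_t-\Gamma)$, and $g'(\Gamma)>0$. Part 1 follows, since $Z_t$ is bounded and $1/m_{t+1}=1/t+O(t^{-2})$.

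*Part 2.* Let $n=k-5$. The other groups will be recipients $R_1,\dots,R_n$, a rival $J$, two audiences $A$ and $B$, and a very large crowd $O$. The links of the crowd let each recipient retain extra degree on its own time scale. Group 1 supports the recipients in turn, slowest first.

*Step 1: a differential equation.* For small $\varepsilon>0$, put
$$v^*=\frac2\varepsilon,\quad y^*=2\zeta v^*,\quad h_i^*=1,\quad r_A=(1-\varepsilon)(v^*+y^*),\quad r_B=(1-\varepsilon^2)(y^*+n).$$
Write $h=\sum_ih_i$, $\lambda=r_A/(v+y)$ and $\mu=r_B/(y+h)$. For speeds $\beta_0,\dots,\beta_n>0$, consider the system
$$\begin{aligned}\dot v&=1+f_1+v(\lambda-1),\\ \dot y&=\beta_0\big(\varepsilon^2y^*+y(\lambda+\mu-2+\varepsilon)\big),\\ \dot h_i&=\beta_i\big(\varepsilon^2+f_{R_i}+h_i(\mu-1)\big).\end{aligned}\tag{13}$$
The starred point is stationary when $f=e_1$. Each derivative is bounded above, and is positive when its own coordinate is near zero. So positive solutions exist for all time.

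Let $\delta=\varepsilon+3\varepsilon^2$. Let $K$ be the set of nonnegative points with $v\le\zeta v^*$, $\lambda\le1$ and $\mu\ge1-\delta$. This set is compact, does not depend on the speeds, and has the starred point in its interior. For small $\varepsilon$, every point of $K$ satisfies $y\ge r_A-\zeta v^*\ge y^*/2$.

On the face $\lambda=1$ of $K$ we have $\dot v\ge1$. Choose $\beta_0<1/2$ so small that $\dot v+\dot y>0$ on this face. On the face $\mu=1-\delta$ we have
$$\dot y\le\beta_0(\varepsilon^2y^*-3\varepsilon^2y)\le-\beta_0\varepsilon^2y^*/2 .$$
Put $\beta_i=\beta\varepsilon^{2(n-i)}$ for $1\le i\le n$, with $\beta<1$ so small that $\dot y+\dot h<0$ on this face for every $f$. A solution can then leave $K$ only by having $v$ exceed $\zeta v^*$.

Start at the starred point and run $n$ phases. In phase $i$, use $f=e_{R_i}$ for a time $1/(\varepsilon\delta\beta_i)$. Suppose that $v\le\zeta v^*$ throughout. Then the solution stays in $K$, so
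$$\dot h_i\ge\beta_i(f_{R_i}-\delta h_i).$$
At the end of phase $i$ we thus have $h_i\ge(1-e^{-1/\varepsilon})/\delta$. Each later phase $j$ multiplies $h_i$ by at least $\exp(-\beta_i/(\varepsilon\beta_j))\ge e^{-\varepsilon}$. So at the end of the last phase $h\ge(n-o(1))/\varepsilon$, where $o(1)$ refers to $\varepsilon\to0$. The constraints defining $K$ now give
$$v\ge r_A-\frac{r_B}{1-\delta}+h=v^*+h-O(1)\ge\frac{n+2-o(1)}\varepsilon .$$
Since $2\zeta<n+2$, this exceeds $\zeta v^*$ for small $\varepsilon$, a contradiction. Fix such an $\varepsilon$, and a time $\tau_0$ with $v(\tau_0)>\zeta v^*$.

*Step 2: the society.* Identify $X(1)=v$, $X(J)=y/\beta_0$ and $X(R_i)=h_i/\beta_i$. Let $x_1,x_J,x_{R_i}$ be the values at the starred point. Define the other groups as follows, with all unspecified weights zero.

- $J$ and the $R_i$ are perfectly homophilic, with rates $\varepsilon^2y^*/2$ and $\varepsilon^2/2$, respectively.
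- $A$ has rate $r_A$ and weights $1,\beta_0$ on the colors $1,J$.
- $B$ has rate $r_B$ and weights $\beta_0,\beta_1,\dots,\beta_n$ on $J,R_1,\dots,R_n$.
- $O$ has weight $c_J=1-(2-\varepsilon)\beta_0$ on $J$ and weight $c_{R_i}=1-\beta_i$ on $R_i$. Put $M=c_Jx_J+\sum_ic_{R_i}x_{R_i}$. The rate of $O$ is $N>M$, and its weight on itself is $c_O=(N-M)/(2N-M)$.

Set $x_A=r_A$, $x_B=r_B$ and $x_O=2N-M$. Then $c\cdot x=N$, and $x$ solves (1) under $\mathtt H$. In particular, the limit of group 1 under $\mathtt H$ is $v^*$.

Consider the solution of $\dot X=b(X,f(\tau))$ started at $x$, with the schedule $f(\tau)$ of Step 1. The coordinates $A$ and $B$ are constant, and so is the sum of all coordinates. Hence, while $(v,y,h_1,\dots,h_n)$ lies in a fixed compact set, $c\cdot X=N+O(1)$ as $N\to\infty$. The crowd then sends links to each $j\in\{J,R_1,\dots,R_n\}$ at rate $c_jX(j)+O(1/N)$. Substituting this shows that $(v,y,h_1,\dots,h_n)$ obeys (13) up to an error $O(1/N)$. By Gronwall's inequality, we can fix $N$ so large that coordinate 1 exceeds $\zeta x_1$ at time $\tau_0$.

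*Step 3: the random network.* Group 1 plays $\mathtt H$ until time $t_0=\lceil Te^{-\tau_0}\rceil$, and plays $f(\ln(t/t_0))$ at each later time $t\le T$. By Theorem 1, $X_{t_0}\to x$ in probability as $T\to\infty$.

On $[t_0,T]$, recursion (12) is a perturbed Euler scheme for the equation of Step 2. Its steps have size $O(1/t_0)$ and total length $\tau_0+o(1)$. By Doob's inequality, the partial sums of the perturbation tend to zero uniformly in probability, because their variance is $O(1/t_0)$. The drift is Lipschitz near the trajectory, and $f$ has finitely many jumps. So the discrete Gronwall inequality shows that $X_T$ converges in probability to the value of the solution at time $\tau_0$. This proves Part 2. ∎

## 6 Discussion

With fixed strategies, perfect homophily remains the only Nash equilibrium of the long-run degree game for every $k$. It guarantees group $j$ a payoff of at least $2r_j$, and these guarantees exhaust the total $2|r|$. It gives strictly more to a group that receives links from outsiders, so there can be no such links in equilibrium.

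What fails from four groups on is dominance. A group facing an existing, mixed society may do better by linking only to outsiders, with no reward for cooperation at all. Such a gain also changes the top of its degree distribution. By [9, Theorem 2 and Proposition 5], the degrees in group 1 have tail index $x_1/(x_1-r_1)$, so a profitable fixed strategy makes this tail strictly heavier.

Our near-extremal societies have very unequal group sizes, and we have not determined the largest gain when all sizes are comparable. The deadline problem is also not settled. Theorem 3 shows that the best gain at a deadline grows at least linearly in $k$, but we do not know whether it is bounded for each fixed $k$.
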